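# Safe Copula Models for Data-Consistent Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative data-consistent inversion (iDCI) matches the marginals of an observed distribution. Reweighting its output by a ratio of exact copula densities then gives the joint data-consistent solution. In practice, both copulas are replaced by fits from a parametric model. We ask which models guarantee that this approximate transformation never increases the Kullback–Leibler error, or increases it by at most a fixed factor. We prove that an $m$-parameter model with such a guarantee has information radius at most $\log(m+1)+O(\log\log m)$, and that the leading term is sharp. Consequently, the Gaussian, Student, Clayton, Gumbel, and Frank families can each amplify the error by an arbitrarily large factor, however strongly the transformation is damped. Convex models never increase the error, and for finite mixtures with bounded density ratios the iterated transformation converges geometrically. Examples with two linear observables show that the Gaussian iteration can oscillate forever, or be chaotic, even when the observed copula is exactly Gaussian.

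## 1 Introduction

A stochastic inverse problem asks for a probability measure on model parameters whose push-forward through a quantity-of-interest (QoI) map is an observed distribution. Data-consistent inversion (DCI) solves it by reweighting an initial measure with the ratio of the observed and predicted joint densities [2]. Joint densities are hard to estimate, so iterative DCI (iDCI) works with one marginal at a time. Conditions for its convergence are given in [3, 4].

Butler, Jiang, Silva, Hakula, and Wildey [1] showed that the error left by iDCI is a divergence between two copulas, and that reweighting by their ratio removes it. Their practical algorithm, CT+iDCI, uses fitted copulas instead, reapplies iDCI, and repeats. Their convergence result [1, Corollary 4.1] assumes that the resulting reference measures converge. It does not determine whether an approximate transformation moves toward the DCI solution or away from it.

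In this work, we ask which copula models are *safe*, meaning that the transformation cannot increase the error, whatever the observed and predicted copulas are. More generally, a model is *$K$-safe* if the error grows by at most the factor $K$. We also allow the copula ratio to be damped by an exponent $\alpha\in(0,1]$. Our results are:

- an upper bound of $(1+o(1))\alpha^{-1}\log(m+1)$ on the information radius of a $K$-safe model with $m$ parameters, sharp whenever $1/\alpha$ is an integer (Theorem 4.1 and Proposition 4.1);
- the consequences that no finite-parameter model approaching perfect dependence is $K$-safe, and that $K$-safety can require exponentially many parameters in the number of observables (Corollaries 4.1 and 4.2);
- a characterization of convex models by their error reduction, and geometric convergence of CT+iDCI for finite mixtures with bounded density ratios (Theorems 3.1 and 5.1);
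- linear inverse problems on which Gaussian CT+iDCI oscillates or is chaotic (Theorems 6.1 and 6.2).

Several earlier ideas enter the proofs. The safety of convex models rests on Li's inequality for reverse information projections [6]; see also [7]. The radius bound passes through Vovk's mixability [8] and its description by the curvature of the Bayes risk, due to van Erven, Reid, and Williamson [9]. We show that safety forces this curvature condition, and then prove a Helly-type property for models that need not be convex.

The closest negative results we know are those of Marsden, Duchi, and Valiant [10]. They prove risk lower bounds for prediction within misspecified generalized linear models, and show that mixtures avoid them. Their bounds concern sampling rates, whereas the obstruction here persists with unlimited data. Damping a density ratio is used in adaptive importance sampling [11]. Our convergence proof follows the error-bound method [12], and chaos is known for multiplicative weights in games [13].

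Section 2 defines the problem and derives a formula for the error after one step. Section 3 treats convex models, and Section 4 proves the radius bound. Section 5 analyzes the iteration for mixtures, Section 6 presents the examples, and Section 7 concludes.

## 2 Background on Copula-Transformed iDCI

### 2.1 Notation, Terminology, and Problem Definition

Let $\phi=(\phi_1,\dots,\phi_d)$, with $d\ge2$, be a QoI map on a parameter space $\Lambda$. Let $P^0$ be an initial measure and $P_{\rm obs}$ the observed distribution. We write $D$ for the Kullback–Leibler (KL) divergence and $d_{\rm TV}$ for total variation distance. As in [1], $\mathcal T_{\rm iDCI}(P^0)$ minimizes $D(\cdot\|P^0)$ among measures under which each $\phi_i$ has its observed law. The DCI solution $P_{\rm DCI}$ has push-forward $P_{\rm obs}$ and the same conditional laws given $\phi$ as $P^0$.

By the chain rule for $D$, the operator $\mathcal T_{\rm iDCI}$ preserves these conditional laws. So does reweighting by a function of $\phi$. The KL and total variation distances from an iDCI iterate to $P_{\rm DCI}$ therefore equal the corresponding distances between their copulas. We thus work on $(0,1)^d$, where integrals are with respect to Lebesgue measure and functions are identified almost everywhere.

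Let $\mathbb P$ be the set of copula densities, that is, densities with uniform one-dimensional marginals. A function is *additive* if it equals $\sum_i a_i(u_i)$ with each $a_i$ integrable. Let $\mathcal L$ be the space of measurable functions whose absolute value is bounded by an additive function. The *admissible* copula densities are
$$\mathcal A=\{p\in\mathbb P:\log p\in\mathcal L\}.$$
This set is convex, and $D$ is finite on $\mathcal A\times\mathcal A$.

A *copula model* is a set $\mathcal M\subset\mathcal A$ in which every $p\in\mathcal A$ has a maximum likelihood fit
$$\hat p\in\operatorname*{arg\,min}_{c\in\mathcal M}D(p\|c).$$
Ties are broken in any fixed way.

Let $q\in\mathcal A$ be the observed copula and $p\in\mathcal A$ the copula of the current iDCI solution. Fix $\alpha\in(0,1]$ and put $h=\log(\hat q/\hat p)$. One step of CT+iDCI is
$$p^+=\operatorname*{arg\,max}_{r\in\mathbb P}\Big\{\alpha\int rh-D(r\|p)\Big\}.\tag{2.1}$$
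We denote the maximum value by $\Omega$. If $p(\hat q/\hat p)^\alpha$ is integrable, then $p^+$ is obtained by normalizing it and applying $\mathcal T_{\rm iDCI}$. For $\alpha=1$, this is the step of [1]. Formula (2.1) also defines the step when normalization is impossible.

**Definition 2.1.** Let $1\le K<\infty$. A model is *$K$-safe at damping $\alpha$* if
$$D(q\|p^+)\le K\,D(q\|p)\qquad\text{for all }p,q\in\mathcal A.$$
It is *safe* if it is $1$-safe.

When $K=\alpha=1$, maximum likelihood is the only fitting rule worth considering. Indeed, take any rule that returns members of $\mathcal M$ unchanged. If $p\in\mathcal M$, then $p^+=\hat q$, so safety forces $D(q\|\hat q)\le D(q\|p)$ for every $p\in\mathcal M$.

### 2.2 The Error After One Step

We first construct perturbations that preserve marginals. Given $u,v\in(0,1)^d$ and an index $i$, let $u',v'$ be obtained by exchanging their $i$th coordinates. Define
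$$\Box_i g=g(u)+g(v)-g(u')-g(v'),\qquad \kappa_i^p=\min\{p(u),p(v),p(u'),p(v')\}.$$

**Lemma 2.1 (Exchange perturbations).**

(a) *Let $p\in\mathbb P$, and let $\psi$ be bounded with $\psi(u,v)=\psi(v,u)=-\psi(u',v')$. Then $\sigma(u)=\int\kappa_i^p\psi\,dv$ satisfies $|\sigma|\le\|\psi\|_\infty p$ and*
$$\int g\sigma=\frac14\iint\kappa_i^p\,\psi\,\Box_i g\qquad\text{for }g\in L^1(p).$$
*In particular, the one-dimensional marginals of $\sigma$ vanish.*

(b) *If $g\in L^1$ and $\Box_i g=0$ for every $i$, then $g$ is additive. If $g$ is bounded, its summands may be chosen bounded.*

*Proof.* For (a), average over the four changes of variables generated by $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(u',v')$. The marginals vanish because $\Box_i$ annihilates functions of one coordinate.

For (b), let $M_i$ integrate out $u_i$. Integrating $\Box_i g=0$ over $v$ shows that $(I-M_i)g$ is a function $a_i(u_i)$. Telescoping gives
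$$g-\int g=\sum_iM_1\cdots M_{i-1}(I-M_i)g=\sum_i a_i(u_i).\qquad\square$$

The next statement is familiar from the theory of Schrödinger systems [14]. We include a proof because our negative results need the Pythagorean relation as an equality in every dimension.

**Lemma 2.2 (Marginal projection).** *For $g\in\mathcal L$, the functional $J_g(r)=\int r(\log r-g)$ has a unique minimizer $r_*$ on $\mathbb P$. The function $\log r_*-g$ is additive. Consequently, $r_*\in\mathcal A$ and*
$$D(r\|r_*)=J_g(r)-J_g(r_*)\qquad\text{for all }r\in\mathbb P.$$

*Proof.* Adding an additive function to $g$ changes $J_g$ by a constant, so we may assume that $e^g$ is a probability density. The set $\mathbb P$ is convex and closed in total variation, and $D(1\|e^g)<\infty$. By [5, Theorems 2.1 and 2.2], a unique minimizer exists and satisfies $D(1\|r_*)\le D(1\|e^g)$. Hence $r_*>0$, and $a=\log r_*-g$ belongs to both $L^1$ and $L^1(r_*)$.

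Apply Lemma 2.1(a) with $p=r_*$ and $\psi=\operatorname{sgn}\Box_i a$. Differentiating $J_g(r_*+\varepsilon\sigma)$ at $\varepsilon=0$ gives
$$0=\int a\sigma=\frac14\iint\kappa_i^{r_*}|\Box_i a|.$$
By Lemma 2.1(b), $a$ is additive. Thus $\int ra=J_g(r_*)$ for every $r\in\mathbb P$, which proves the identity. $\square$

Taking $g=\log p+\alpha h$ shows that $p^+$ exists and is admissible, and that
$$D(r\|p^+)=D(r\|p)-\alpha\int rh+\Omega\qquad\text{for all }r\in\mathbb P.\tag{2.2}$$
We also use the Gibbs inequality $\int rg\le D(r\|p)+\log\int pe^g$, which gives
$$\Omega\le\log\int pe^{\alpha h}.\tag{2.3}$$

## 3 Convex Copula Models

An exact copula transformation removes the whole discrepancy between the two copulas [1, Theorems 3.4 and 3.5]. The part of this discrepancy detected by a model is
$$\int qh=D(q\|\hat p)-D(q\|\hat q)\ge0.$$
Convex models are precisely those that always remove at least what they detect.

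**Theorem 3.1 (Characterization of convex models).** *If $\mathcal M$ is convex, then for all $p,q\in\mathcal A$,*
$$D(q\|p^+)\le D(q\|p)-\alpha\big[D(q\|\hat p)-D(q\|\hat q)\big].\tag{3.1}$$
*Conversely, if (3.1) holds with $\alpha=1$ for all $p,q\in\mathcal A$, then $\mathcal M$ is convex.*

*Proof.* Suppose that $\mathcal M$ is convex and $c\in\mathcal M$. Optimality of $\hat p$ gives
$$\varepsilon^{-1}\int p\log\big(1+\varepsilon(c/\hat p-1)\big)\le0\qquad(0<\varepsilon\le1/2).$$
Monotone convergence as $\varepsilon\downarrow0$ yields Li's inequality [6],
$$\int p\,c/\hat p\le1.\tag{3.2}$$
By (2.3) and Jensen's inequality, $\Omega\le\alpha\log\int p\,\hat q/\hat p\le0$. Now (2.2) gives (3.1).

Conversely, let $p=(1-t)c_0+tc_1$ with $c_0,c_1\in\mathcal M$. Taking $q=c_i$ in (3.1) gives $0\le\int c_i\log(\hat p/p)$. Averaging with weights $1-t$ and $t$ gives $D(p\|\hat p)\le0$. Hence $p=\hat p\in\mathcal M$. $\square$

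Safety alone does not force convexity. Let $a,b$ be the first two binary digits of $u_1+u_2 \bmod 1$, coded as $\pm1$, and consider the curve of copula densities
$$c_\theta=1+\theta a+\theta^2b/20,\qquad|\theta|\le1/20.$$
Here $(\partial_\theta\log c_\theta)^2\le3/2$ and $-\partial_\theta^2\log c_\theta\ge3/4$. If the two fitted parameters differ by $\delta$, strong concavity gives $\int qh\ge3\delta^2/8$ and $\int ph\le-3\delta^2/8$. For $\alpha=1$, (2.3) and Hoeffding's lemma give
$$\Omega\le\int ph+\tfrac12\|h\|_\infty^2\le3\delta^2/8.$$
By (2.2), this nonconvex model is safe. The next section shows that every safe model, convex or not, must nevertheless be small relative to its number of parameters.

## 4 An Information-Theoretic Limit on Safe Models

We say that $\mathcal M$ *has $m$ parameters*, where $m\ge1$, if it is a countable union of families $\{c_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^m$, on each of which $\theta\mapsto\int p\log c_\theta$ is Lipschitz for every $p\in\mathcal A$. Its *information radius* is
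$$\operatorname{rad}(\mathcal M)=\sup_{\substack{S\subset\mathcal M\\ S\text{ finite}}}\ \inf_{c\in\mathcal M}\ \max_{c'\in S}D(c'\|c).$$

**Theorem 4.1 (Radius bound).** *Let $\mathcal M$ have $m$ parameters and be $K$-safe at damping $\alpha$. With $\ell=\log(m+1)$,*
$$\alpha\operatorname{rad}(\mathcal M)\le\min\Big\{(1+\sqrt K)\,\ell,\ \ \ell+K+(1+\sqrt K)\log(1+\ell)\Big\}.\tag{4.1}$$

For example, a one-parameter model that is safe without damping has radius at most two bits. The bound depends neither on $d$ nor on the Lipschitz constants.

The proof tests safety only on pairs $p,q$ that are finite mixtures of the same members of $\mathcal M$, with positive weights. Such pairs satisfy the predictability assumption of DCI, namely that $q/p$ is bounded. Each arises from an inverse problem with $\phi$ the identity, $P^0=p$, and $P_{\rm obs}=q$.

### 4.1 Safety Implies Mixability

Assume the hypotheses of Theorem 4.1, and put $B=1+\sqrt K$ and $G=B/\alpha$. Fix $c_1,\dots,c_N\in\mathcal M$. For a probability vector $t$, define
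$$p_t=\sum_it_ic_i,\qquad L_i(t)=D(c_i\|\hat p_t).$$
The fit $\hat p_t$ minimizes $\sum_it_iD(c_i\|c)$ over $\mathcal M$. Hence
$$F(t)=\min_{c\in\mathcal M}\sum_it_iD(c_i\|c)=\langle t,L(t)\rangle$$
is concave, with supergradient $L(t)$. Finally, define $x:\mathcal M\to(0,1]^N$ by
$$x_i(c)=\exp\big(-D(c_i\|c)/G\big).$$

**Lemma 4.1.** *For every strictly positive probability vector $t$ and every $c\in\mathcal M$,*
$$\sum_it_i\frac{x_i(c)}{x_i(\hat p_t)}\le1.\tag{4.2}$$
*In particular, $L_i(t)\le G\log(1/t_i)$.*

*Proof.* By (2.2) with $r=q$, the definition of $\Omega$, and $K$-safety, every $r\in\mathbb P$ satisfies
$$\alpha\int(r-q)h\le D(r\|p)+(K-1)D(q\|p).$$
Take $p=p_t$, $q=p_s$, and $r=p_z$. Data processing gives $D(p_z\|p_t)\le D(z\|t)$, and likewise for $s$. Therefore
$$\alpha\langle z-s,L(t)-L(s)\rangle\le D(z\|t)+(K-1)D(s\|t).\tag{4.3}$$

Fix strictly positive $s,t$, and set $v=s-t$, $t(\tau)=t+\tau v$, and $\psi(\tau)=\langle v,L(t(\tau))\rangle$. For small $\varepsilon>0$, apply (4.3) with $t(\tau)$, $t(\tau+\varepsilon)$, and $t(\tau+B\varepsilon)$ in place of $t$, $s$, and $z$. Expanding the divergences gives
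$$\alpha(B-1)\varepsilon\,[\psi(\tau)-\psi(\tau+\varepsilon)]\le\frac{B^2+K-1}{2}\,\varepsilon^2\sum_i\frac{v_i^2}{t_i(\tau)}+O(\varepsilon^3),$$
uniformly for $\tau\in[0,1]$. Since $B^2+K-1=2B(B-1)$, summing over increasingly fine partitions of $[0,\tau]$ yields
$$\psi(0)-\psi(\tau)\le G\sum_iv_i\log\frac{t_i(\tau)}{t_i}=G\,\frac{d}{d\tau}D(t(\tau)\|t).$$
Concavity gives $F(s)-F(t)=\int_0^1\psi$. Integrating the last inequality therefore gives
$$F(s)\ge\langle s,L(t)\rangle-G\,D(s\|t).$$
Consequently, for every $c\in\mathcal M$,
$$\sum_is_i\big[L_i(t)-D(c_i\|c)\big]\le G\,D(s\|t).$$
Choosing $s_i\propto t_ix_i(c)/x_i(\hat p_t)$ gives (4.2). For the last assertion, take $c=c_i$ and keep only the $i$th term. $\square$

### 4.2 A Helly Property

For a convex model of dimension $m$, the following lemma is an instance of Helly's theorem. In general, (4.2) supplies the convexity that is needed.

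**Lemma 4.2.** *Suppose that for every set $S$ of at most $m+1$ members, some $c\in\mathcal M$ satisfies $\max_{c'\in S}D(c'\|c)\le R$. Then $\operatorname{rad}(\mathcal M)\le R$.*

*Proof.* Given $c_1,\dots,c_N$, define the closed convex set
$$X=\overline{\operatorname{conv}}\,x(\mathcal M)-[0,\infty)^N.$$
Inequality (4.2) remains true when $x(c)$ is replaced by any point of $X$. We say that $a$ *supports* $X$ at $y\in X$ if $\langle a,z\rangle\le\langle a,y\rangle$ for all $z\in X$.

*Step 1. If $a$ supports $X$ at $y$, and both vectors are strictly positive, then $y\in x(\mathcal M)$.*

Take $t_i\propto a_iy_i$ and put $\hat x=x(\hat p_t)$. The support inequality gives $\sum_it_i\hat x_i/y_i\le1$, while (4.2) gives $\sum_it_iy_i/\hat x_i\le1$. Adding them forces $y=\hat x$, because $\xi+1/\xi>2$ for positive $\xi\ne1$.

*Step 2. With $\mu=e^{-R/G}$ and $\mathbf 1=(1,\dots,1)$, we have $\mu\mathbf 1\in X$.*

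We use induction on $N$. The case $N\le m+1$ is the hypothesis, so let $N\ge m+2$. Applying the induction hypothesis after omitting $c_i$ shows that
$$\mu(\mathbf 1-e_i)\in X\qquad\text{for every }i.\tag{4.4}$$
Suppose that $\mu\mathbf 1\notin X$. Since $X$ is closed, $\mu'\mathbf 1\notin X$ for some $0<\mu'<\mu$.

Given $y'\in(\mu',\mu)^{N-1}$, let $y_N$ be the largest number such that $y=(y',y_N)\in X$. Moving slightly from $\mu(\mathbf 1-e_N)$ toward $x(c_1)$ shows that this number exists and is positive. Also $y_N<\mu'$, since otherwise $\mu'\mathbf 1\in X$. Thus all coordinates of $y$ lie in $(0,\mu)$.

The point $y$ is on the boundary of $X$, so some $a\ne0$ supports $X$ there. We have $a\ge0$, because $X$ is stable under decreasing coordinates. If $a_i=0$, then
$$\langle a,\mu(\mathbf 1-e_i)\rangle=\mu\sum_ja_j>\langle a,y\rangle,$$
contradicting (4.4). Hence $a$ is strictly positive, and Step 1 gives $y\in x(\mathcal M)$.

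It follows that the image of $\mathcal M$ under $(x_1,\dots,x_{N-1})$ contains an open cube of dimension $N-1>m$. But this image is a countable union of Lipschitz images of subsets of $\mathbb R^m$, so it has Lebesgue measure zero. This contradiction completes the induction.

*Step 3. A center can be chosen in $\mathcal M$.*

For $n\ge1$, minimize $\sum_iy_i^{-n}$ over the strictly positive points of $X$. A minimizer $y$ exists, and $(y_i^{-n-1})_i$ supports $X$ there. By Step 1, $y=x(c)$ for some $c\in\mathcal M$. By Step 2, $y_i^{-n}\le N\mu^{-n}$, and so
$$D(c_i\|c)\le R+\frac{G\log N}{n}\qquad\text{for every }i.$$
Letting $n\to\infty$ finishes the proof. $\square$

*Proof of Theorem 4.1.* By Lemma 4.2, it suffices to bound $L_i(t)$ when $N\le m+1$ and $t$ is uniform. Lemma 4.1 gives $L_i(t)\le G\ell$, which is the first bound.

For the second, apply (4.3) with $z=e_i$ and $s=(1-\delta)t+\delta e_i$, where $0<\delta<1$. Then $D(z\|t)\le\ell$, and $D(s\|t)\le\delta\ell$ by convexity. Optimality of $\hat p_t$ gives $\langle t,L(t)-L(s)\rangle\le0$. Hence
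$$\alpha(1-\delta)\,[L_i(t)-L_i(s)]\le\ell\,[1+(K-1)\delta].$$
Lemma 4.1 gives $L_i(s)\le G\log(1/\delta)$. Choosing $\delta=1/(1+\ell)$ yields $\alpha L_i(t)\le\ell+K+B\log(1+\ell)$. $\square$

### 4.3 Consequences and Sharpness

**Corollary 4.1 (Models approaching perfect dependence).** *Suppose that $\mathcal M$ has finitely many parameters, and that some sequence of its members converges weakly to a singular measure. Then $\mathcal M$ is not $K$-safe for any $K<\infty$ and any $\alpha\in(0,1]$.*

*Proof.* Choose a compact Lebesgue-null set $Z$ to which the limit gives mass greater than $1/2$. Every open neighborhood $O$ of $Z$ has mass greater than $1/2$ under some member. That member also gives mass greater than $1/2$ to $O\setminus O'$ if $O'$ is a sufficiently small neighborhood of $Z$. Repeating this construction gives disjoint sets $A_j$ and members $c_j$ with $\int_{A_j}c_j>1/2$.

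For any density $c$, some $j\le N$ has $\int_{A_j}c\le1/N$. Data processing gives $D(c_j\|c)\ge\frac12\log N-\log2$. The radius is therefore infinite, and Theorem 4.1 applies. $\square$

The corollary covers the Gaussian family, the Student family with fixed degrees of freedom, and the Clayton, Gumbel, and Frank families from independence to perfect positive dependence. In each case, the log-density and its parameter gradient are bounded by $C\sum_i(1+|\log(u_i(1-u_i))|)$, locally uniformly in the interior of the parameter range. Fits exist because $D(p\|\cdot)$ is weakly lower semicontinuous and all weak limits outside the family are singular. Each family has the comonotone copula as a limit.

Excluding strong dependence does not remove the obstruction in high dimension. If $\bar c$ is the average of $c_1,\dots,c_N\in\mathcal M$, then
$$\frac1N\sum_jD(c_j\|c)=\frac1N\sum_jD(c_j\|\bar c)+D(\bar c\|c),$$
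and so
$$\operatorname{rad}(\mathcal M)\ge\frac1N\sum_jD(c_j\|\bar c).\tag{4.5}$$

**Corollary 4.2 (Exponentially many parameters).** *Let $a\ne b$ be admissible bivariate copula densities, and put*
$$J=\tfrac12D\big(a\,\|\,\tfrac{a+b}2\big)+\tfrac12D\big(b\,\|\,\tfrac{a+b}2\big)>0.$$
*Let $d$ be even, and suppose that $\mathcal M$ contains all products $\prod_{j=1}^{d/2}g_j(u_{2j-1},u_{2j})$ with $g_j\in\{a,b\}$. If $\mathcal M$ has $m$ parameters and is $K$-safe at damping $\alpha$, then*
$$m+1\ge\exp\Big(\frac{\alpha Jd}{2(1+\sqrt K)}\Big).$$

*Proof.* The average of these products is the product of $d/2$ copies of $(a+b)/2$. Thus (4.5) gives $\operatorname{rad}(\mathcal M)\ge Jd/2$. Apply the first bound in (4.1). $\square$

**Proposition 4.1 (Sharpness).** *Let $\alpha=1/n$ for an integer $n\ge1$. For every $m\ge1$ and $\varepsilon>0$, there is a model with $m$ parameters, safe at damping $\alpha$, such that $\alpha\operatorname{rad}(\mathcal M)\ge\log(m+1)-\varepsilon$. For $n=1$, it is convex.*

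*Proof.* Let $\xi_1,\dots,\xi_n$ be the first $n$ digits of $u_1+u_2\bmod1$ in base $m+1$. For probability vectors $\theta$ with all entries at least $\delta>0$, define the copula densities
$$c_\theta=\prod_{l=1}^n(m+1)\theta_{\xi_l}.$$
Let $\bar p$ be the average of the laws of the $n$ digits under $p$. The fitted parameter $\hat\theta$ maximizes $\sum_j\bar p_j\log\theta_j$, so $\sum_j\bar p_j\theta_j/\hat\theta_j\le1$ for every allowed $\theta$. The arithmetic–geometric mean inequality then gives $\int p(c_\theta/\hat p)^{1/n}\le1$. By (2.2) and (2.3), the model is safe.

Finally, $D(c_\theta\|c_{\theta'})=nD(\theta\|\theta')$. The average of $D(\theta\|\theta')$ over the $m+1$ vertices $\theta$ of the parameter set is smallest when $\theta'$ is uniform. This minimum tends to $\log(m+1)$ as $\delta\downarrow0$. $\square$

Thus, without damping, no nonconvex $K$-safe model improves on the radius of convex models to leading order as $m\to\infty$.

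## 5 Convergence of the Iteration for Mixture Models

We now iterate the step, setting $p_{k+1}=p_k^+$. The following result needs no assumption that the initial copula is close to the observed one, or that either belongs to the model.

**Theorem 5.1 (Global geometric convergence).** *Let $\mathcal M=\operatorname{conv}\{c_1,\dots,c_N\}\subset\mathcal A$, where $c_i/c_j\le M$ for all $i,j$. Let $p_0,q\in\mathcal A$ and $E=D(q\|p_0)$. Then $D(q\|p_k)$ is nonincreasing, and there is $p_\infty\in\mathbb P$ such that*
$$d_{\rm TV}(p_k,p_\infty)\le\sqrt{2E}\,(1+\alpha/C)^{-k/2}.$$
*The constant $C>0$ depends only on $\mathcal M$, $q$, and $E$. The limit is self-consistent: $\hat q$ maximizes $\int p_\infty\log c$ over $\mathcal M$.*

The ratio hypothesis holds for mixtures of finitely many fixed admissible copulas, such as Gaussian ones, if the weights are kept above a positive floor. The limit need not equal $q$, because every $p$ with $\hat p=\hat q$ is a fixed point.

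*Proof.* Put $w_j=c_j/\hat q-1$, so that $|w_j|\le M$, and define
$$\mathcal F=\Big\{r\in\mathbb P:\int rw_j\le0\text{ for all }j\Big\},$$
$$\epsilon(p)=\inf_{r\in\mathcal F}D(r\|p),\qquad f(p)=\max_{c\in\mathcal M}\int p\log\frac c{\hat q}.$$
By (3.2), $q\in\mathcal F$. By Jensen's inequality, $\hat q$ maximizes the likelihood under every $r\in\mathcal F$.

*Step 1. Descent.* The Gibbs inequality and (3.2) give $\int p^+\log(c/\hat p)\le D(p^+\|p)$ for all $c\in\mathcal M$. Therefore
$$-\Omega=D(p^+\|p)-\alpha\int p^+h\ge\alpha f(p^+).$$
For $r\in\mathcal F$ we have $\int rh\ge0$, so (2.2) yields
$$D(r\|p^+)\le D(r\|p)-\alpha f(p^+).\tag{5.1}$$
In particular, $D(q\|p_k)$ is nonincreasing.

*Step 2. A uniformly positive quadratic form.* On the finite-dimensional space $V=\operatorname{span}\{w_j\}$, define
$$\mathcal E_p(g,g')=\frac14\sum_i\iint\kappa_i^p\,\Box_ig\,\Box_ig'.$$
If $\mathcal E_q(g,g)=0$, then $g$ is additive with bounded summands by Lemma 2.1(b). The function $g\hat q$ is a linear combination of the $c_j-\hat q$, so its marginals vanish. Hence $\int g^2\hat q=0$. Thus $\mathcal E_q$ is positive definite.

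Suppose that $D(q\|p)\le E$, and let $A=\{p<\delta q\}$ with $0<\delta<1$. Then $\int_Aq\le(E+1)/\log(1/\delta)$. We have $\kappa_i^p\ge\delta\kappa_i^q$ unless one of $u,v,u',v'$ lies in $A$. The integral of $\kappa_i^q$ over these exceptional pairs is at most $4\int_Aq$. Consequently,
$$\mathcal E_p(g,g)\ge\delta\Big[\mathcal E_q(g,g)-16d\,\|g\|_\infty^2\int_Aq\Big].$$
Fixing a small $\delta$ gives $\mathcal E_p(g,g)\ge b\|g\|_\infty^2$, with $b>0$ independent of $p$.

*Step 3. An error bound.* Continue to assume $D(q\|p)\le E$, and put $\zeta=\max_j(\int pw_j)_+$. Use $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, with $c=\hat q(1+\theta w_j)$ and $\theta=\zeta/(2M^2)$. This gives
$$f(p)\ge\zeta^2/(4M^2).$$

Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply it in the dual of $V$. There is a linear functional $\varphi$ of norm at most $C_1\zeta$ such that $\int pw_j+\varphi(w_j)\le0$ for all $j$. By Step 2, $\varphi=\mathcal E_p(g,\cdot)$ for some $g\in V$ with $\|g\|_\infty\le C_1\zeta/b$.

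Set $\sigma=\sum_i\int\kappa_i^p\Box_ig\,dv$. By Lemma 2.1(a), its marginals vanish, $\int\sigma w_j=\varphi(w_j)$, and $|\sigma|\le C_2\zeta p$, where $C_2=4dC_1/b$. If $C_2\zeta\le1$, then $p+\sigma\in\mathcal F$, and
$$\epsilon(p)\le\int\sigma^2/p\le(C_2\zeta)^2.$$
Otherwise, $\epsilon(p)\le E\le E(C_2\zeta)^2$. In both cases, $\epsilon(p)\le Cf(p)$.

*Step 4. Convergence.* Taking the infimum over $r$ in (5.1) and applying Step 3 to $p_{k+1}$ gives
$$(1+\alpha/C)\,\epsilon(p_{k+1})\le\epsilon(p_k).$$
For $r\in\mathcal F$, the sequence $D(r\|p_k)$ is nonincreasing. Pinsker's inequality and the triangle inequality through $r$ therefore give $d_{\rm TV}(p_n,p_k)\le\sqrt{2\epsilon(p_k)}$ for $n\ge k$. The sequence converges at the stated rate, and its limit belongs to the closed set $\mathcal F$. $\square$

## 6 Examples: Gaussian Copulas and Skewed QoI Maps

Corollary 4.1 concerns one step, with an observed copula that may lie outside the model. We now show that the whole iteration can fail with a correctly specified observed copula. The examples use nearly parallel linear observables, the geometry in which [1] found the transformation most useful.

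### 6.1 Reduction to a Scalar Map

Let $\gamma$ be the standard normal law, and consider the QoI map with components
$$X=\lambda_1\cos\beta+\lambda_2\sin\beta,\qquad Y=\lambda_1\cos\beta-\lambda_2\sin\beta,\qquad0<\beta<\pi/4.$$
The data-generating distribution is $\gamma\otimes\gamma$. It equals $P_{\rm DCI}$, because the map is invertible. The observed marginals are standard normal, and the observed copula is Gaussian with correlation $\cos2\beta$.

Take $P^0=\gamma\otimes\nu$, where $\nu$ is an even density such that $\nu(w)e^{aw^2/2}$ is bounded above and away from zero for some $a>0$. Let $P_\tau$ minimize
$$D(P\|P^0)+\frac\tau2\,\mathbb E_P\lambda_2^2$$
subject to the marginal constraints. Write $\Psi_\beta(\tau)$ for the minimum and $v_\beta(\tau)=\mathbb E_{P_\tau}\lambda_2^2$. The first iDCI solution corresponds to $\tau=0$.

If $P$ satisfies the constraints and $\mathbb E_P\lambda_2^2=v$, then $\lambda_1,\lambda_2$ are centered and uncorrelated, and $\lambda_1$ has variance $s(v)=1+(1-v)\tan^2\beta$. The Gaussian fit matches these moments, so it is also the correlation fit used in [1]. Thus
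$$h=\text{const}-\tfrac12\big(1-1/s(v)\big)\lambda_1^2-\tfrac12(1-1/v)\lambda_2^2.\tag{6.1}$$
Since $\lambda_1^2+\lambda_2^2\tan^2\beta$ is a multiple of $X^2+Y^2$, Lemma 2.2 shows that one step takes $P_\tau$ to $P_{T_\beta(\tau)}$, where
$$T_\beta(\tau)=\tau+\alpha\Big[1-\frac1v-\Big(1-\frac1{s(v)}\Big)\tan^2\beta\Big],\qquad v=v_\beta(\tau).$$

For $\tau>-a$, let $\nu_\tau\propto e^{-\tau w^2/2}\nu$ have variance $v_0(\tau)$, and put
$$T_0(\tau)=\tau+\alpha\big(1-1/v_0(\tau)\big).$$

**Lemma 6.1 (The skewed limit).** *The map $T_\beta$ is continuous. For compact $I\subset(-a,\infty)$, as $\beta\to0$,*
$$T_\beta\to T_0\quad\text{and}\quad d_{\rm TV}(P_\tau,\gamma\otimes\nu_\tau)\to0\qquad\text{uniformly on }I.$$
*If also $T_0(I)\subset(-a,\infty)$, then for small $\beta$ the factor $e^{\alpha h}$ is $P_\tau$-integrable for every $\tau\in I$.*

The last assertion ensures that every reweighted measure in the examples can be normalized.

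*Proof.* *Continuity.* Lemma 2.2 gives
$$D(P_\tau\|P_{\tau'})+D(P_{\tau'}\|P_\tau)=\tfrac12(\tau'-\tau)\big(v_\beta(\tau)-v_\beta(\tau')\big).$$
For fixed $\beta$, the marginal constraints make $\lambda_2^2$ uniformly integrable. Hence $P_\tau$ is continuous in total variation, and $v_\beta$ and $T_\beta$ are continuous.

*Convergence.* With $\Psi_0(\tau)=-\log\int e^{-\tau w^2/2}\nu(w)\,dw$, we have
$$\Psi_\beta(\tau)-\Psi_0(\tau)=D(P_\tau\|\gamma\otimes\nu_\tau)=\min_PD(P\|\gamma\otimes\nu_\tau),\tag{6.2}$$
where the minimum is over feasible $P$. It suffices to show that this tends to zero for each $\tau>-a$. Indeed, $\Psi_\beta$ is concave with supergradient $v_\beta/2$, and $\Psi_0$ is smooth. Pointwise convergence therefore implies locally uniform convergence of both the functions and their supergradients.

Fix $R>0$. Let $g_0$ be the density, relative to $\gamma$, of $\nu_\tau$ conditioned on $[-R,R]$. It is even and bounded. Taking expectations under $\gamma\otimes\gamma$, put
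$$k(x)=\mathbb E[g_0(\lambda_2)\mid X=x]=\mathbb E[g_0(\lambda_2)\mid Y=x].$$
The law of $\lambda_2$ given $X=x$ is $N(x\sin\beta,\cos^2\beta)$, so $k(x)\to1$ as $\beta\to0$. Define
$$g_1=\frac{g_0(\lambda_2)}{\max\{1,k(X),k(Y)\}},\qquad e(X)=1-\mathbb E[g_1\mid X]\in[0,1].$$
Then $g_1\to g_0(\lambda_2)$ in $L^1$, and $\mathbb E\,e(X)\to0$.

Since $X$ and $Y$ have positive correlation, they are conditionally independent and identically distributed given an auxiliary Gaussian variable $\xi$. Put $\bar e=\mathbb E[e(X)\mid\xi]$ and, with $0/0=0$,
$$g_2=\mathbb E\big[e(X)e(Y)/\bar e\ \big|\ X,Y\big].$$
Then $\mathbb E[g_2\mid X]=e(X)$ and $\mathbb Eg_2^2\le\mathbb E[e(X)e(Y)/\bar e^2]\le1$.

By symmetry, the measure with density $g_1+g_2$ relative to $\gamma\otimes\gamma$ satisfies both constraints. These densities converge to $g_0(\lambda_2)$ in $L^1$ and are bounded in $L^2$. Since $\log(\gamma/\nu_\tau)\in L^2(\gamma)$, the divergences of these measures from $\gamma\otimes\nu_\tau$ tend to $-\log\nu_\tau([-R,R])$. Letting $R\to\infty$ shows that (6.2) tends to zero.

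*Integrability.* For small $\beta$, the equation
$$1/z+\big(1-1/s(z)\big)\tan^2\beta=a+\tau$$
has a solution $z$ that tends to $1/(a+\tau)$ uniformly on $I$. The law $\Gamma=N(0,s(z))\otimes N(0,z)$ is feasible, and under it $X,Y$ have correlation $\rho=1-2z\sin^2\beta\in(0,1)$. By Lemma 2.2, symmetry, and the hypothesis on $\nu$, the density $dP_\tau/d\Gamma$ lies within a constant factor $M$ of $b(X)b(Y)$ for some positive function $b$.

Let $S=S_\rho$ be the Ornstein–Uhlenbeck operator $Sg(x)=\mathbb E_\Gamma[g(Y)\mid X=x]$. Equality of the marginals gives $M^{-1}\le b\,Sb\le M$. Jensen's inequality then gives
$$Sb\ge M^{-1}S(1/Sb)\ge\frac1{M\,S^2b}.$$
Thus $b\le M^2S^2b$, and by iteration $b\le M^{2n}S^{2n}b$. Also,
$$\|S_{\sqrt\rho}\,b\|_{L^2(\gamma)}^2=\int b\,Sb\,d\gamma\le M.$$
Nelson's theorem [16] states that $S_r$ maps $L^2(\gamma)$ into $L^{1+r^{-2}}(\gamma)$. Taking $n$ large shows that $b$, and hence $dP_\tau/d\Gamma$, has moments of every order.

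By (6.1) and Hölder's inequality, $e^{\alpha h}$ is $P_\tau$-integrable provided that
$$1/s(z)+\alpha\big(1-1/s(v)\big)>0\quad\text{and}\quad1/z+\alpha(1-1/v)>0.$$
These expressions tend uniformly to $1$ and $a+T_0(\tau)$, respectively. $\square$

### 6.2 Oscillation from a Contaminated Normal Initial Distribution

**Theorem 6.1 (Persistent oscillation).** *Let $\alpha=1$, $0<\eta\le1/100$, and*
$$\nu=(1-\eta)N(0,1)+\eta N(0,\eta^{-2}).$$
*Set $\tau_0=0$ and $\tau_{k+1}=T_\beta(\tau_k)$. For all sufficiently small $\beta$, the successive iDCI solutions satisfy*
$$d_{\rm TV}(P_{\tau_k},P_{\rm DCI})<2\eta\quad\text{for even }k,\qquad d_{\rm TV}(P_{\tau_k},P_{\rm DCI})>\tfrac18\quad\text{for odd }k.$$

Here $P^0$ is already within $\eta$ of the exact answer in total variation, and predictability holds with constant $1/(1-\eta)$.

*Proof.* We have $a=\eta^2$, and the normalizing constant of $\nu_\tau$ is
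$$(1-\eta)(1+\tau)^{-1/2}+\eta^2(\eta^2+\tau)^{-1/2}.$$
Differentiating its logarithm gives
$$T_0(\tau)=\frac{1-\eta^2}{1+(1-\eta)\eta^{-2}\left(\frac{\eta^2+\tau}{1+\tau}\right)^{3/2}}.$$
Let $I_0=[0,4\eta^2]$ and $I_1=[1-12\eta,1]$. On $I_0$, the denominator is at most $1+5^{3/2}\eta$, so $T_0(I_0)$ lies in the interior of $I_1$. On $I_1$, it exceeds $0.99(0.88/1.88)^{3/2}\eta^{-2}>0.3\eta^{-2}$, so $T_0(I_1)$ lies in the interior of $I_0$. By Lemma 6.1, $\tau_k$ alternates between these intervals for small $\beta$.

For $\tau\ge0$, the mixture $\nu_\tau$ gives weight at least $1-\eta$ to $N(0,1/(1+\tau))$. On $I_0$, this gives $d_{\rm TV}(\nu_\tau,\gamma)\le\eta+2\eta^2$. On $I_1$, it gives $\nu_\tau([-0.8,0.8])>0.71$, whereas $\gamma([-0.8,0.8])<0.58$. Lemma 6.1 transfers both estimates to $P_\tau$. $\square$

### 6.3 Chaos at Every Level of Damping

**Theorem 6.2 (Orbits of every period).** *Fix $\alpha\in(0,1]$. For all sufficiently small $\beta$, the Gaussian iteration is chaotic in the sense of Li and Yorke. Moreover, for every $n\ge1$, some finite Gaussian mixture satisfying predictability generates iDCI solutions with least period $n$.*

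*Proof.* First compute $T_0$ for the uniform law $\nu^*$ on $\{\pm\sqrt{5/7},\pm R\}$, where $R>1$. For every $\tau$,
$$\tau-0.4\alpha\le T_0(\tau)\le\tau+\alpha.$$
As $R\to\infty$, the lower bound is approached uniformly on $\tau\ge0.01\alpha$, and the upper bound uniformly on $\tau\le-0.01\alpha$. In this limit, the point $\tau_*=0.6\alpha$ has successive images $0.2\alpha$, $-0.2\alpha$, and $0.8\alpha$. Hence, for large $R$, the map $T=T_0$ and the interval $I=[-0.45\alpha,1.05\alpha]$ satisfy
$$T(I)\subset\operatorname{int}I,\qquad T^3(\tau_*)>\tau_*>T(\tau_*)>T^2(\tau_*),\qquad T(\tau)<\tau\ \text{ on }[\alpha/2,1.05\alpha].\tag{6.3}$$

These conditions persist under small uniform perturbations. For small $\delta>0$, they therefore hold for the map $T_0$ associated with the Gaussian mixture
$$\nu=(1-\delta)\,\nu^**N(0,\delta)+\delta N(0,2).$$
This mixture has $a=1/2$, so $I\subset(-a,\infty)$. By Lemma 6.1, (6.3) also holds for $T_\beta$ when $\beta$ is small.

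By [17, Theorem 1], a continuous interval map satisfying the first two conditions in (6.3) has points of every least period and an uncountable scrambled set. The map $\tau\mapsto P_\tau$ is continuous. It is injective because $\lambda_2^2$ is not a sum of a function of $X$ and a function of $Y$. Both conclusions therefore transfer to the measures.

Finally, the third condition in (6.3) forces every periodic orbit in $I$ to contain a point $\tau\le1/2$. For that point, $\gamma/\nu_\tau$ is bounded. Thus $\gamma\otimes\nu_\tau$ is a finite Gaussian mixture satisfying predictability, and its iDCI solution is $P_\tau$. $\square$

## 7 Conclusions and Future Work

A worst-case guarantee for an approximate copula transformation limits how much the copula model can express. Bounded error amplification forces the information radius to be logarithmic in the number of parameters, and convex models attain the undamped limit to leading order. The Gaussian, Student, Clayton, Gumbel, and Frank families have no such guarantee at any fixed damping. Mixtures of finitely many fixed members of these families are safe, and with a floor on the weights they give a globally convergent iteration.

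These are worst-case statements about exact distributions, so they are compatible with the favorable experiments in [1]. We have not determined whether the $\log\log m$ term in (4.1) is necessary. It also remains open whether fitting rules other than maximum likelihood can escape the bound when $K>1$ or $\alpha<1$, and how sampling error affects Theorem 5.1.
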